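# Acceleration Without a Mirror Map: A Martingale Characterization for Quadratic and Hilbert-Smooth Objectives in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods for non-Euclidean problems are usually built on a strongly convex mirror map, and many norms have no good one. We determine what acceleration requires when the objective is quadratic or, more generally, *Hilbert-smooth*, meaning smooth with respect to an unknown Euclidean seminorm dominated by the given norm. To every finite-dimensional normed space $X$ we attach constants $K_k(X)$ defined by a martingale inequality. For unconstrained, $L$-Hilbert-smooth, $\mu$-strongly convex problems ($\mu\ge0$) with initial distance $R$, a deterministic momentum method using $k$ gradients has error

$$O\Big(\frac{K_k^2LR^2}{k^2}\,e^{-ck\sqrt{\mu/L}/K_k}\Big).$$

For $\mu=0$ and every $X$, this bound is optimal up to an absolute factor on sufficiently high $\ell_2$-powers of $X$, even for quadratics and randomized methods. For $\mu>0$, we show that the exponent is optimal in the worst case over spaces with a given bound on $K_k$. Since $K_k$ is at most the UMD constant, Nesterov's rates hold for this class in all $\ell_p$ and Schatten norms, with $K_k$ at most logarithmic in the dimension. The results concern oracle complexity, not arithmetic cost.

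## 1. Introduction

Let $X=(\mathbb R^n,\|\cdot\|)$ be a normed space. We study the problem

$$\min_{x\in X}f(x),$$

where $f$ is convex, has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and is accessed through values and gradients. The smoothness constant $L$ and the strong convexity constant $\mu\ge0$ are measured in $\|\cdot\|$.

**Unified acceleration.** For the Euclidean norm, Kim & Yang (2023) merged the convex and strongly convex forms of Nesterov's accelerated gradient method (AGM). Their bound has the form

$$f(x_k)-f(x^*)\le C\,\frac{LR^2}{k^2}\,e^{-ck\sqrt{\mu/L}}.\tag{1}$$

Their non-Euclidean extension takes a strongly convex mirror map $h$ as input. It replaces $R^2$ by a Bregman divergence and requires $f$ to be strongly convex relative to $h$.

These requirements can be expensive. In $\ell_p^n$ with $p>2$, every $1$-strongly convex function varies by at least $n^{1-2/p}/2$ on the unit ball. For general smooth convex objectives the loss is unavoidable: over $\ell_p$ balls in high dimension, the optimal deterministic rate is $k^{-1-2/p}$, up to a logarithm when $p=\infty$ (Guzmán & Nemirovski, 2015).

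**The quadratic case.** The hard functions in that lower bound are smoothed maxima, whose direction of high curvature keeps changing. Quadratics and generalized linear models are different, because one matrix bounds their curvature everywhere. That matrix would serve as a preconditioner, but a gradient oracle does not supply it. This leads to the following question:

*In which norms can such objectives be minimized at the rate (1)?*

### 1.1. Contributions

We answer the question with one sequence of constants $K_k(X)$ (Definition 2.2).

- **Upper bound.** For Hilbert-smooth objectives on any $X$, a momentum method attains (1) with $L$ replaced by $K_k^2L$ (Theorem 3.3). Strong convexity is needed only with respect to the norm.
- **Lower bound for every norm.** For $\mu=0$, no randomized method improves on $K_k^2LR^2/k^2$ by more than an absolute factor for quadratics on $\ell_2^m(X)$ with $m$ large (Theorem 4.2). These powers have the same constants $K_k$ as $X$, so their minimax rate is determined.
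- **Concrete norms.** The constant $K_k$ is at most the UMD constant. It is therefore dimension-free for $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, and at most logarithmic for $p\in\{1,\infty\}$ (Corollary 5.2).
- **Sharpness for $\mu>0$.** If $\beta\ge1$, $k\ge\beta^2$ and $L/\mu\ge432\beta^2$, then some space with $K_k=O(\beta)$ makes both factors of our bound sharp, up to the absolute constants (Theorem 5.3).

### 1.2. Related Work

Acceleration is due to Nesterov (1983), and its mirror map form to Nesterov (2005). In Euclidean spaces, quadratics give the optimal order of complexity (Nemirovski, 1992), and exact constants are known for smooth strongly convex functions (Taylor & Drori, 2021; Drori, 2026). For other norms, Nemirovski & Nesterov (1985) and d'Aspremont et al. (2018) use uniformly convex mirror maps. The restart argument that we use goes back to the former paper. Diakonikolas & Guzmán (2021) obtain accelerated linear rates when a strongly convex part of the objective is given explicitly. Loginov et al. (2026) prove quadratic lower bounds in $\ell_p$ for $p\le2$.

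The closest upper bounds concern accelerated adaptive methods (Ene et al., 2021; Kovalev, 2025; Xie et al., 2025). They assume that curvature is bounded by an unknown matrix from a structured family, such as the diagonal matrices. Together with the little Grothendieck inequality, this work essentially covers the $k^{-2}$ rate for our class in $\ell_\infty$. We assume no structure on the matrix or the norm, and we prove a converse.

In online learning, martingale type characterizes worst-case regret (Srebro et al., 2011), and the UMD property is tied to adaptive regret (Foster et al., 2017). The passage from a martingale inequality to a pathwise one is Burkholder's method (Burkholder, 1984; Beiglböck & Nutz, 2014; Foster et al., 2018). Our analysis of the momentum step follows the online-to-batch approach of Cutkosky (2019) and Joulani et al. (2020).

The lower bounds hide an instance behind a Gaussian matrix, an idea of Simchowitz et al. (2018) and Simchowitz (2018). The space in Theorem 5.3 is modeled on the tree space of James (1974). To our knowledge, the constant $K_k$, the resampling lemma (Lemma 3.1), and the conversion of an arbitrary martingale into a hard quadratic are new.

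## 2. Preliminaries

We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, and $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The function $f$ is $L$-smooth and $\mu$-strongly convex if

$$\tfrac\mu2\|y-x\|^2\le D_f(y,x)\le\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.$$

The space $\ell_2^m(X)$ is $X^m$ with $\|y\|^2=\frac1m\sum_i\|y_i\|^2$ and pairing $\frac1m\sum_i\langle y_i,y_i'\rangle$.

A *$k$-call method* knows the norm and the class parameters. It queries $(f,\nabla f)$ at $k$ adaptively chosen points and outputs any point $\hat x$. Outside Appendix C.1, $C$ and $c$ denote positive absolute constants.

### 2.1. Hilbert-Smooth Functions

**Definition 2.1.** A differentiable convex function $f$ is *$L$-Hilbert-smooth* if there is a matrix $H\succeq0$ such that, for all $x,y$,

$$\langle Hx,x\rangle\le\|x\|^2,\qquad D_f(y,x)\le\tfrac L2\langle H(y-x),y-x\rangle .$$

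The matrix $H$ depends on $f$ and is unknown to the method.

Every $L$-smooth convex quadratic is $L$-Hilbert-smooth. So is $f(x)=\phi(Bx)$, where $\phi$ is convex and $1$-smooth in the Euclidean norm and $|Bx|^2\le L\|x\|^2$. This covers least squares, logistic regression and Huber regression with their usual smoothness bounds. In a Euclidean space, Hilbert-smoothness is ordinary smoothness.

Let $\mathcal A$ be the set of positive definite $H$ with $\langle Hx,x\rangle\le\|x\|^2$ for all $x$. For $H\in\mathcal A$,

$$\|g\|_*\le\|g\|_{H^{-1}}:=|H^{-1/2}g|.\tag{2}$$

### 2.2. The Acceleration Constant

A *martingale difference sequence* (MDS) consists of $X^*$-valued random vectors $d_1,\dots,d_T$ on a finite probability space, adapted to a filtration $(\mathcal F_t)_{t=0}^T$, with $\mathbb E[d_t\mid\mathcal F_{t-1}]=0$. The $\sigma$-algebra $\mathcal F_0$ need not be trivial. Finite sequences are extended by zero to $\mathbb Z$. Put $\|Z\|_{L_2}=(\mathbb E\|Z\|_*^2)^{1/2}$ and

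$$\Lambda(d)=\sup\Big\{\Big\|\sum_{t\in\mathbb Z}c_t(d_t-d_{t-1})\Big\|_{L_2}\ :\ c_t\in\mathbb R,\ \sum_tc_t^2\le1\Big\}.$$

**Definition 2.2.** The *acceleration constant* $K_k=K_k(X)$ is the least $K$ such that every MDS of length $T\le k$ satisfies

$$\Big\|\sum_{t=1}^Td_t\Big\|_{L_2}\le K\sqrt T\,\Lambda(d).\tag{3}$$

To interpret (3), think of $d_t$ as successive gradients. Convexity bounds the accumulated error by their sum, while smoothness controls their differences.

**Proposition 2.3.** *The constants $K_k$ are nondecreasing in $k$ and satisfy $1/\sqrt2\le K_k\le\sqrt k$. Moreover, $K_k(\ell_2^m(X))=K_k(X)$ for all $m$.*

Appendix A contains the proof.

## 3. Unified Method for General Norms

### 3.1. A Replacement for the Mirror Map

For a sequence $d$, a matrix $H\in\mathcal A$ and an integer lag $l\ge1$, define

$$V_l(d,H)=\frac1l\sum_{t\in\mathbb Z}\|d_{t+l}-d_t\|_{H^{-1}}^2 .$$

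Hilbert-smoothness controls these quantities. Sampling a martingale at a random speed connects them to (3).

**Lemma 3.1 (Resampling).** *Let $d$ be an MDS of length $T$. Let $H\in\mathcal A$ be any random matrix on the same probability space, possibly depending on all of $d$. Then*

$$\mathbb E\Big\|\sum_td_t\Big\|_*^2\le105\,K_{2T}^2\max_{1\le l\le T}\mathbb E\,V_l(d,H).$$

This inequality has a deterministic counterpart.

**Lemma 3.2.** *There are a probability vector $(\lambda_1,\dots,\lambda_T)$ and maps $z_t:(X^*)^{t-1}\to X$, depending only on $X$ and $T$, such that for all $d_1,\dots,d_T\in X^*$ and all $H\in\mathcal A$,*

$$\Big\|\sum_td_t\Big\|_*^2+\sum_t\langle d_t,z_t(d_1,\dots,d_{t-1})\rangle\le105\,K_{2T}^2\sum_l\lambda_lV_l(d,H).\tag{4}$$

The two lemmas are proved in Appendices B.1 and B.2. The same maps $z_t$ work for every $H$, so the method does not need to learn $H$.

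### 3.2. Proposed Algorithm: Martingale AGM

**Algorithm 1** (Martingale AGM)

**Input:** $x_0\in X$, constants $L>0$ and $0\le\mu\le L$, and a budget $k\ge2$.

1. Set $T_0=\lceil330K_k\sqrt{L/\mu}\,\rceil$, with $T_0=\infty$ if $\mu=0$. Set
$$r=\max\{1,\lfloor k/(2T_0)\rfloor\},\qquad T=\lfloor k/(2r)\rfloor,\qquad\Gamma=105K_k^2,\qquad\eta=\frac1{64\Gamma L}.$$
2. Take $\lambda$ and $z_t$ from Lemma 3.2. For $1\le t\le T$ and $1\le s<t$, set
$$\alpha_t=\min\{t,T+1-t\},\qquad w_{t,s}=\frac{\lambda_{t-s}}{t-s}\min\{\alpha_s,\alpha_t\}^2 .$$
3. For $i=0,\dots,r-1$, perform the following round. For $t=1,\dots,T$, compute
$$y_t=\frac{8\alpha_t\big(x_i+\eta z_t(d_1,\dots,d_{t-1})\big)+\sum_{s<t}w_{t,s}y_s}{8\alpha_t+\sum_{s<t}w_{t,s}},\qquad d_t=\alpha_t\nabla f(y_t).$$
Then set $x_{i+1}=\sum_t\alpha_ty_t\big/\sum_t\alpha_t$.

**Output:** $\hat x=x_r$.

**Theorem 3.3.** *Let $f$ be $L$-Hilbert-smooth and $\mu$-strongly convex on $X$, where $\mu\ge0$, and let $x^*$ be a minimizer. Algorithm 1 uses at most $k$ gradients, and*

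$$f(\hat x)-f(x^*)\le C\,\frac{K_k^2L\|x_0-x^*\|^2}{k^2}\exp\Big(-\frac{ck}{K_k}\sqrt{\frac\mu L}\Big).\tag{5}$$

Appendix B.3 contains the proof.

### 3.3. Limit Cases

For fixed $k$ and small $\mu$, there is a single round, and the iterates coincide with those for $\mu=0$. Thus the method and its bound are both continuous at $\mu=0$, as in Kim & Yang (2023). Unlike their method, it depends on the budget and uses restarts for larger $\mu$.

In a Euclidean space, one may take $\lambda_1=1$ and $z_t=-2\sum_{s<t}d_s-d_{t-1}$. The left side of (4) then equals $\frac12\sum_t|d_{t+1}-d_t|^2$. Each $y_t$ is an average of $y_{t-1}$ and a dual averaging point, as in AGM, and (5) reduces to (1).

## 4. Matching Lower Bound

### 4.1. Quadratic Chains

Let $\Omega$ be a finite probability space without null points. Let $\mathcal G_0\subset\dots\subset\mathcal G_N=2^\Omega$ be a filtration, with conditional expectations $E_t$. Let $\mathcal H=L_2(\Omega;\mathbb R^n)$. It carries the Hilbert norm $|x|$ and the norm $\|x\|=(\mathbb E\|x(\omega)\|^2)^{1/2}$, whose dual is $\|\cdot\|_{L_2}$.

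A *chain* is a function $F(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$ on $\mathcal H$, with $A$ symmetric positive definite, such that

$$E_0b=b,\qquad A(\operatorname{range}E_{t-1})\subset\operatorname{range}E_t\quad(1\le t\le N).$$

Its *gap* is $\Delta=\min\{F(x):E_{N-1}x=x\}-\min F$.

**Lemma 4.1.** *Let $F$ be a chain with gap $\Delta>0$ and $\|A^{-1}b\|\le R$. Suppose that, for some $\mu,\theta>0$,*

$$\mu\|x\|^2\le\langle Ax,x\rangle\le L\|x\|^2\ \ (x\in\mathcal H),\qquad\mu\|v\|^2\le\theta|v|^2\le L\|v\|^2\ \ (v\in X).$$

*Then the following holds for all sufficiently large $m$. For every randomized $(N-1)$-call method on $\ell_2^m(X)$, there is a $3L$-smooth, $(\mu/3)$-strongly convex quadratic $f$, with minimizer of norm at most $2R$, such that $f(\hat x)-\min f\ge\Delta/2$ with probability at least $1/2$.*

Appendix C.1 contains the proof.

### 4.2. The Minimax Rate

A martingale that nearly attains equality in (3) becomes a chain with a large gap after a random time shift.

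**Theorem 4.2.** *For every $X$ and $k\ge1$ there is $m_0$ with the following property. Let $m\ge m_0$ and $L,R>0$. For every randomized $k$-call method on $\ell_2^m(X)$, some $L$-smooth convex quadratic with $\|x_0-x^*\|\le R$ satisfies*

$$f(\hat x)-f(x^*)\ge c\,\frac{K_k(X)^2LR^2}{k^2}$$

*with probability at least $1/2$.*

Appendix C.2 contains the proof. Some enlargement of $X$ is necessary, since $n+1$ gradients determine the minimizers of a quadratic on $X$.

Theorems 3.3 and 4.2, together with Proposition 2.3, give the characterization.

**Corollary 4.3.** *For $k\ge2$ and $m\ge m_0(X,k)$, the minimax expected error of $k$-call methods on $\ell_2^m(X)$ is*

$$\Theta\big(K_k(X)^2LR^2/k^2\big),$$

*with absolute constants. This holds for deterministic and for randomized methods, over $L$-smooth convex quadratics and over $L$-Hilbert-smooth functions.*

*In particular, a family of finite-dimensional spaces closed under $\ell_2$-powers admits a uniform $O(LR^2/k^2)$ rate for either class if and only if $\sup_{X,k}K_k(X)<\infty$.*

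## 5. Size of the Acceleration Constant

### 5.1. Mirror Maps and UMD Spaces

The *UMD constant* $\beta(X^*)$ is the least $\beta$ such that $\|\sum_t\epsilon_td_t\|_{L_2}\le\beta\|\sum_td_t\|_{L_2}$ for every MDS and all signs $\epsilon_t$.

**Proposition 5.1.** *For every $k$:*

*(a) If some $1$-strongly convex function $h$ on $X$ satisfies $0\le h(x)\le\frac D2\|x\|^2$, then $K_k\le\sqrt D$.*

*(b) $K_k\le\beta(X^*)$.*

Part (a) recovers the rate given by a mirror map. Part (b) also applies when every mirror map is poor.

**Corollary 5.2.** *Let $X$ be $\ell_p^n$, or the $n\times n$ matrices with the Schatten-$p$ norm, where $1\le p\le\infty$ and $1/p+1/p'=1$. Then (5) holds with*

$$K_k\le C\min\{\max(p,p'),\ \log(2n)\}.$$

Both statements are proved in Appendix A. For example, a quadratic with condition number $\kappa$ in the spectral norm has its distance to the minimizer halved with $O(\sqrt\kappa\log(2n))$ gradients. The standard guarantee for steepest descent in that norm is linear in $\kappa$.

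### 5.2. Sharpness of the Unified Rate

**Theorem 5.3.** *Let $\beta\ge1$, $k\ge\beta^2$, $R>0$ and $0\le\mu\le L/(432\beta^2)$. There is a finite-dimensional space $Y$ with $K_j(Y)\le3\beta$ for all $j$, on which the following holds. For every randomized $k$-call method, some $L$-smooth, $\mu$-strongly convex quadratic with $\|x_0-x^*\|\le R$ satisfies*

$$f(\hat x)-f(x^*)\ge c\,\frac{\beta^2LR^2}{k^2}\exp\Big(-\frac{Ck}{\beta}\sqrt{\frac\mu L}\Big)$$

*with probability at least $1/2$.*

Appendix D contains the proof. The choice $\mu=0$, $\beta=\sqrt k$ gives an error of order $LR^2/k$. The choice $\beta^2=L/(432\mu)$ gives an exponent of order $k\mu/L$. Hence some norms allow no acceleration even for quadratics.

## 6. Concluding Remarks

For quadratic and Hilbert-smooth objectives, acceleration on the $\ell_2$-powers of a normed space is equivalent to the martingale inequality (3) with a uniform constant. A good mirror map and the UMD property are two sufficient conditions for it.

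Three limitations remain. The maps $z_t$ come from concave envelopes, and we do not bound the cost of evaluating them. The power $m_0$ in Theorem 4.2 is not explicit. For $\mu>0$, we prove optimality over spaces with a given bound on $K_k$, rather than for each space.

## A. Properties of the Acceleration Constant

### A.1. Proof of Proposition 2.3

Monotonicity follows from the definition. Since $d_t=\mathbb E[d_t-d_{t+1}\mid\mathcal F_t]$,

$$\|d_t\|_{L_2}\le\|d_{t+1}-d_t\|_{L_2}\le\Lambda(d).\tag{6}$$

The triangle inequality gives $K_k\le\sqrt k$. For $T=1$ we have $\Lambda(d)=\sqrt2\|d_1\|_{L_2}$, so $K_1=1/\sqrt2$.

Given an MDS in $\ell_2^m(X^*)$, select a uniformly random coordinate at time $0$. This gives an MDS in $X^*$ whose linear combinations have the same $L_2$ norms. Conversely, $X^*$ embeds isometrically as the diagonal of $\ell_2^m(X^*)$. Hence the constants agree. ∎

### A.2. Proofs of Proposition 5.1 and Corollary 5.2

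(a) The conjugate $h^*$ is $1$-smooth in the dual norm. It satisfies $h^*(0)=0$ and $h^*\ge\|\cdot\|_*^2/(2D)$. Apply smoothness to successive partial sums of an MDS. The linear terms have mean zero, so by (6),

$$\frac1{2D}\Big\|\sum_td_t\Big\|_{L_2}^2\le\mathbb E\,h^*\Big(\sum_td_t\Big)\le\frac12\sum_t\|d_t\|_{L_2}^2\le\frac T2\Lambda(d)^2 .$$

(b) Take $c_t=(-1)^t/\sqrt{T+1}$ for $1\le t\le T+1$ in the definition of $\Lambda$. Then

$$\Big\|\sum_td_t\Big\|_{L_2}\le\beta(X^*)\Big\|\sum_t(-1)^td_t\Big\|_{L_2}\le\beta(X^*)\frac{\sqrt{T+1}}2\Lambda(d).$$

For the corollary, let $1<s<\infty$. The UMD constants of $\ell_s$ and of the Schatten-$s$ class, defined with $s$-th moments, are $O(\max(s,s'))$ (Burkholder, 1984; Randrianantoanina, 2002). The second-moment constant is at most an absolute multiple of the $s$-th moment constant (Hytönen et al., 2016, Theorem 4.2.3). Taking $s=p'$ gives the first bound.

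For the second bound, every $p$-norm on $\mathbb R^n$ is within an absolute factor of an $s$-norm with $\max(s,s')=O(\log(2n))$. The same holds for Schatten norms. Such a change of norm changes $K_k$ by at most an absolute factor. ∎

## B. Upper Bound

### B.1. Proof of Lemma 3.1

Let $V=\max_{l\le T}\mathbb EV_l(d,H)$.

**A spectral estimate.** For $s\in\mathbb R$, put $u(s)=H^{-1/2}d_{\lfloor s\rfloor}$. We regard it as an element of the Hilbert space of square-integrable random vectors, with norm $|\cdot|$. Let

$$D(l)=\int_{\mathbb R}|u(s+l)-u(s)|^2\,ds .$$

This function vanishes at $0$ and equals $l\,\mathbb EV_l$ at positive integers. It is affine between consecutive integers and constant for $l\ge T$. Hence $D(l)\le Vl$ for all real $l\ge0$.

Let $\nu(d\varphi)=|\hat u(\varphi)|^2d\varphi/(2\pi)$. By Plancherel's theorem, $D(l)=2\int(1-\cos l\varphi)\,d\nu$. Average this identity over $l\in[0,2/\zeta]$. The average of $1-\cos l\varphi$ is at least $1/2$ when $|\varphi|\ge\zeta$, so

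$$\nu\{|\varphi|\ge\zeta\}\le V/\zeta\qquad(\zeta>0).\tag{7}$$

**Resampling.** Draw $\rho$ uniformly from $[1,2]$ and $U$ uniformly from $[0,T]$, independently of each other and of the original probability space. Put

$$d_j'=d_{\lfloor\rho(j-U)\rfloor},\qquad j\in\mathbb Z .$$

The sampled indices are strictly increasing, and $d'_j=0$ unless $1\le j\le2T$. The indices for $0\le j\le2T$ take finitely many values. Revealing them at time $0$ makes $d'$ an MDS of length $2T$.

Given $\rho$, each integer is sampled with probability $1/\rho$. Averaging over $(\rho,U)$ and applying Jensen's inequality gives

$$\Big\|\sum_jd_j'\Big\|_{L_2}\ge(\ln2)\Big\|\sum_td_t\Big\|_{L_2}.\tag{8}$$

**Bounding $\Lambda(d')$.** Let $(c_j)$ be finitely supported with $\sum_jc_j^2\le1$. Set $b_j=c_j-c_{j+1}$ and $B(\psi)=\sum_jb_je^{\mathrm ij\psi}$. Given $\rho$, the density of $\rho U$ is at most $1/T$. By (2) and Plancherel's theorem,

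$$\Big\|\sum_jb_jd_j'\Big\|_{L_2}^2\le\frac1T\int_1^2\!\!\int_{\mathbb R}\Big|\sum_jb_ju(s+\rho j)\Big|^2ds\,d\rho=\frac1T\int\!\!\int_1^2|B(\rho\varphi)|^2\,d\rho\,d\nu(\varphi).$$

Substitute $\psi=\rho\varphi$ and exchange the integrals. Since $|\varphi|\ge|\psi|/2$, inequality (7) bounds the last expression by

$$\frac1T\int_{\mathbb R}|B(\psi)|^2\,\frac2{|\psi|}\,\nu\{|\varphi|\ge|\psi|/2\}\,d\psi\le\frac{4V}T\int_{\mathbb R}\frac{|B(\psi)|^2}{\psi^2}\,d\psi .$$

The function $|B(\psi)|/|\psi|$ is the modulus of the Fourier transform of $s\mapsto c_{\lfloor s\rfloor}$. The last integral is therefore at most $2\pi$, and $\Lambda(d')^2\le8\pi V/T$.

By (3) and (8),

$$\Big\|\sum_td_t\Big\|_{L_2}^2\le\frac{16\pi}{(\ln2)^2}K_{2T}^2V\le105K_{2T}^2V .\qquad∎$$

### B.2. Proof of Lemma 3.2

Write $\Gamma_0=105K_{2T}^2$. As $(d,H)$ ranges over the pairs allowed in Lemma 3.1, consider the vectors

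$$\Big(\mathbb E\big\|\textstyle\sum_td_t\big\|_*^2-\Gamma_0\,\mathbb EV_l(d,H)\Big)_{l=1}^T\in\mathbb R^T .$$

They form a convex set, because two pairs can be mixed by a coin tossed at time $0$. By Lemma 3.1, this set misses the open positive orthant. Separation gives a probability vector $\lambda$ whose inner product with each of these vectors is nonpositive.

For deterministic $d$, define the finite function

$$\Phi(d)=\Big\|\sum_td_t\Big\|_*^2-\Gamma_0\inf_{H\in\mathcal A}\sum_l\lambda_lV_l(d,H).$$

Choosing $H$ nearly optimally at each sample point shows that $\mathbb E\Phi(d)\le0$ for every MDS of length $T$.

Let $\Phi_t(d_1,\dots,d_t)$ be the supremum of $\mathbb E\Phi$ over all finitely valued martingale difference continuations of $d_1,\dots,d_t$. Then $\Phi_T=\Phi$, $\Phi_0\le0$, and $\Phi_t>-\infty$. Moreover, $\Phi_{t-1}(d_1,\dots,d_{t-1})=\Psi(0)$, where $\Psi$ is the concave envelope of $\Phi_t(d_1,\dots,d_{t-1},\cdot)$.

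If $\Psi(0)$ is finite, then $\Psi(v)+\Psi(-v)\le2\Psi(0)$ shows that $\Psi$ is finite everywhere. By induction on $t$, all these functions are finite. Let $-z_t(d_1,\dots,d_{t-1})$ be a supergradient of $\Psi$ at $0$. Then

$$\Phi_t(d_1,\dots,d_t)+\langle d_t,z_t\rangle\le\Phi_{t-1}(d_1,\dots,d_{t-1}).$$

Summing over $t$ gives (4). ∎

### B.3. Proof of Theorem 3.3

Average the matrix in Definition 2.1 with any element of $\mathcal A$. This gives $H\in\mathcal A$ with $D_f(y,x)\le L\langle H(y-x),y-x\rangle$. The standard inequality for smooth convex functions, applied in the Euclidean norm defined by $H$, gives

$$\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2\le4L\,D_f(y,x).\tag{9}$$

**One round.** Write $g_t=\nabla f(y_t)$, $\delta_t=f(y_t)-f(x^*)$, and $\mathcal E=\sum_t\alpha_t\delta_t$. Extend $\alpha$ by zero, which keeps it $1$-Lipschitz. Terms with zero weight are omitted below.

Fix a lag $l$ and a pair $s=t-l$. Let $a=\min\{\alpha_s,\alpha_t\}$, and let $j\in\{s,t\}$ be the index with the larger weight. Then

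$$d_t-d_s=a(g_t-g_s)+(\alpha_t-\alpha_s)g_j,\qquad(\alpha_t-\alpha_s)^2\le l\alpha_j .$$

Apply (9) to the pairs $(y_s,y_t)$ and $(y_j,x^*)$ to obtain

$$\|d_t-d_s\|_{H^{-1}}^2\le8La^2\big(\delta_s-\delta_t+\langle g_t,y_t-y_s\rangle\big)+8Ll\alpha_j\delta_j .$$

Now sum over $t$. In the sum of the terms $a^2(\delta_s-\delta_t)$, the coefficient of $\delta_t$ is

$$\min\{\alpha_t,\alpha_{t+l}\}^2-\min\{\alpha_{t-l},\alpha_t\}^2\le\alpha_t^2-(\alpha_t-l)_+^2\le2l\alpha_t .$$

Each index serves as $j$ for at most two pairs. Dividing by $l$ and averaging with the weights $\lambda_l$ gives

$$\sum_l\lambda_lV_l(d,H)\le32L\mathcal E+8L\sum_t\sum_{s<t}w_{t,s}\langle g_t,y_t-y_s\rangle.\tag{10}$$

By convexity and Young's inequality,

$$\mathcal E\le\sum_t\alpha_t\langle g_t,y_t-x_i\rangle+\frac{\|x_i-x^*\|^2}{4\eta}+\eta\Big\|\sum_td_t\Big\|_*^2 .$$

Since $2T\le k$, inequality (4) holds with the constant $\Gamma$. Insert (4) and (10), and use $\eta\Gamma L=1/64$:

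$$\mathcal E\le\frac{\|x_i-x^*\|^2}{4\eta}+\frac{\mathcal E}2+\sum_t\Big\langle g_t,\ \alpha_t(y_t-x_i-\eta z_t)+\frac18\sum_{s<t}w_{t,s}(y_t-y_s)\Big\rangle .$$

Every inner product vanishes by the definition of $y_t$. Hence $\mathcal E\le32\Gamma L\|x_i-x^*\|^2$. Since $\sum_t\alpha_t\ge T^2/4$, Jensen's inequality yields

$$f(x_{i+1})-f(x^*)\le\frac{13440\,K_k^2L}{T^2}\|x_i-x^*\|^2.\tag{11}$$

**All rounds.** If $r\ge2$, then $T\ge T_0$, and the right side of (11) is at most $\frac\mu8\|x_i-x^*\|^2$. Strong convexity then gives $\|x_{i+1}-x^*\|^2\le\frac14\|x_i-x^*\|^2$. In all cases $T\ge k/(4r)$, so

$$f(x_r)-f(x^*)\le C\,r^24^{-r}\,\frac{K_k^2L\|x_0-x^*\|^2}{k^2}.$$

This proves the case $\mu=0$. For $\mu>0$, use $r^24^{-r}\le2^{1-r}$, $r\ge k/(2T_0)-1$, and $T_0\le332K_k\sqrt{L/\mu}$. The number of gradients is $rT\le k$. ∎

## C. Lower Bound

### C.1. Proof of Lemma 4.1

Constants in this proof may depend on $X$ and the chain, but not on $m$ or the method. Take an arbitrary sequence of methods, one for each $m$. We construct a random quadratic that, with probability tending to $1$, has the stated parameters and leaves error at least $\Delta/2$. Fubini's theorem then gives a fixed instance. Since the sequence is arbitrary, the threshold for $m$ is uniform over methods.

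**The instance.** Let $Y=\ell_2^m(X)$, and let $|\cdot|$ be the Hilbert norm of its normalized pairing. Draw independent points $\omega_1,\dots,\omega_m$ from $\Omega$. Define $J:\mathcal H\to Y$ by $Jx=(x(\omega_i))_{i\le m}$. The operator norm of $J$ is bounded by a constant, and $J^*J\to I$ in probability. Likewise, $\|Jx\|=(1+o(1))\|x\|$ uniformly in $x$. All $o(1)$ terms are in probability.

Let $G$ be an independent matrix from the Gaussian orthogonal ensemble on $Y$, with off-diagonal variance $1/(nm)$. Its Euclidean operator norm is at most $3$ with probability tending to $1$. For a small fixed $\varepsilon>0$, put

$$\mathbf A=\theta I+J(A-\theta I)J^*+\varepsilon G,\qquad f(y)=\tfrac12\langle\mathbf Ay,y\rangle-\langle Jb,y\rangle .$$

With probability tending to $1$, every point of $\Omega$ is drawn. Write $y=Jx+w$, where $x(\omega)$ is the average of the $y_i$ with $\omega_i=\omega$. Then $J^*w=0$, $|w|\le|y|$, and $\|Jx\|\le\|y\|$. Moreover,

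$$\langle\mathbf Ay,y\rangle=\langle Ax,x\rangle+\theta|w|^2+(O(\varepsilon)+o(1))|y|^2.\tag{12}$$

The sum of the first two terms lies between $(\mu/2-o(1))\|y\|^2$ and $(2L+o(1))\|y\|^2$. For small $\varepsilon$, the function $f$ is therefore $3L$-smooth and $(\mu/3)$-strongly convex.

Let $\bar x=A^{-1}b$. Then $|\mathbf AJ\bar x-Jb|=O(\varepsilon)+o(1)$. Hence the minimizer of $f$ is within $O(\varepsilon)+o(1)$ of $J\bar x$, and its norm is at most $2R$.

**The observations.** Give the method $Jb$ for free, and answer each query $y$ with $\mathbf Ay$. This determines $f(y)$ and $\nabla f(y)$. Treat the output as an $N$-th query. By Gram–Schmidt orthogonalization, we may assume that the queries $v_1,\dots,v_N$ are orthonormal and that $\hat x$ lies in their span.

Let $P_t$ be the orthogonal projection onto $\{v_1,\dots,v_{t-1}\}^\perp$. Since $\mathbf A$ is symmetric, the new information at step $t$ is

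$$o_t=P_t\big(\theta v_t+J(A-\theta I)J^*v_t\big)+\varepsilon P_tGv_t.\tag{13}$$

Condition on the $\omega_i$, the method's random seed, and the earlier observations. By orthogonal invariance and independence of the entries of $G$, the vector $P_tGv_t$ is then centered Gaussian with covariance $(P_t+v_tv_t^*)/(nm)$.

Let $\mathbb P$ be the law of this process. Define a reference law $\mathbb Q$ by replacing $J^*v_t$ in (13) with $E_{t-1}J^*v_t$ and keeping the same conditional noise law. Put

$$\xi_t=\sqrt m\,(I-E_{t-1})J^*v_t .$$

**The reference law.** The operator $JE_s$ depends only on the $\mathcal G_s$-atoms containing the $\omega_i$, and $E_sJ^*$ is its adjoint. By the chain property and induction, under $\mathbb Q$ the query $v_t$ is a function of the $\mathcal G_{t-1}$-atoms and of randomness independent of the $\omega_i$.

For $x\in\mathcal H$ with $E_{t-1}x=0$,

$$\langle x,\xi_t\rangle=m^{-1/2}\sum_i\langle x(\omega_i),v_{t,i}\rangle .$$

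Given those atoms and $v_t$, the summands are independent and centered. The variance is at most $\max_\omega|x(\omega)|^2$. Summing over an orthonormal basis gives $\mathbb E_{\mathbb Q}|\xi_t|^2=O(1)$.

**Transfer to the true law.** We prove the following claim by induction on $t$. If events $B_m$ are determined by the $\omega_i$, the seed and $o_1,\dots,o_t$, and $\mathbb Q(B_m)\to0$, then $\mathbb P(B_m)\to0$.

For $t=0$ the laws agree. Suppose the claim holds for $t-1$. Then $\xi_t$ is bounded in $\mathbb P$-probability. The two conditional laws of $o_t$ are Gaussian with the same covariance, which is at least $\varepsilon^2P_t/(nm)$. Their means differ by $O(|\xi_t|/\sqrt m)$. The conditional likelihood ratio therefore has second moment at most $e^{C_\varepsilon|\xi_t|^2}$. By Cauchy–Schwarz,

$$\mathbb P(B_m\mid\text{past})\le e^{C_\varepsilon|\xi_t|^2/2}\,\mathbb Q(B_m\mid\text{past})^{1/2},$$

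where the past includes the $\omega_i$ and the seed. The last factor tends to zero in $\mathbb Q$-probability, and hence in $\mathbb P$-probability by the induction hypothesis. This proves the claim. In particular, $\xi_1,\dots,\xi_N$ are bounded in $\mathbb P$-probability.

**The error.** It follows that $|(I-E_{N-1})J^*\hat x|=o(1)|\hat x|$. By strong convexity, there is a constant $M$, independent of small $\varepsilon$, such that $|\hat x|>M$ implies error at least $\Delta$.

If $|\hat x|\le M$, write $\hat x=Jx+w$ as above. Then $x$ is within $o(1)$ of $\operatorname{range}E_{N-1}$. By (12),

$$f(\hat x)\ge\min F+\Delta-O(\varepsilon)-o(1),\qquad\min f\le f(J\bar x)\le\min F+O(\varepsilon)+o(1).$$

A sufficiently small $\varepsilon$ gives error at least $\Delta/2$ with probability tending to $1$. ∎

### C.2. Proof of Theorem 4.2

Assume $x_0=0$ and let $N=k+1$. Choose an MDS of length $T\le k$ with

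$$\Lambda(d)=1,\qquad S:=\Big\|\sum_sd_s\Big\|_{L_2}\ge\tfrac12K_k\sqrt T .$$

By duality, there is an $X$-valued random vector $x$ with $\mathbb E\|x\|^2=1$ and $\sum_s\sigma_s=S$, where $\sigma_s=\mathbb E\langle d_s,x\rangle$. Conditional expectations contract the $L_2$ norm, so every initial sum of the $\sigma_s$ is at most $S$. Every tail sum is therefore nonnegative, and $\sum_ss\sigma_s\ge0$.

**Random shift.** Let $\tau$ be independent of the original probability space, with

$$\Pr(\tau=i)=\frac{3N-i}Z\quad(-N\le i\le N-1),\qquad Z=6N^2+N .$$

Each probability is at most $2/(3N)$. For $0\le t\le N$, set $r_t=d_{t-\tau}$. Let $\mathcal G_t$ reveal $\tau$ and $\mathcal F_{t-\tau}$, with the index clipped to $[0,T]$. Then $r_t$ is $\mathcal G_t$-measurable, and $E_{t-1}r_t=0$ for $t\ge1$.

Take $\Omega$ to be the set of non-null atoms of $\mathcal G_N$. Put $\bar x=E_Nx$, so that $\|\bar x\|\le1$. We have

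$$e_t:=\langle r_t,\bar x\rangle=\sum_{s=1}^T\Pr(\tau=t-s)\,\sigma_s=\frac{(3N-t)S+\sum_ss\sigma_s}Z .$$

With $a=S/Z$, this gives $e_{t-1}-e_t=a$ and $e_N\ge2Na$.

**The chain.** Let $\bar x_t=(E_t-E_{t-1})\bar x$, where $E_{-1}=0$. Then $\langle r_s,\bar x_t\rangle$ equals $e_t>0$ if $s=t$ and vanishes otherwise. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\bar x_0,\dots,\bar x_N\}$. It commutes with every $E_t$.

Choose $\theta>0$ with $\theta|v|^2\le\frac T{3N}\|v\|^2$ on $X$. Define $b=ar_0$ and

$$\langle Ay,y\rangle=\sum_{t=1}^N\langle r_t-r_{t-1},y\rangle^2+\frac a{e_N}\langle r_N,y\rangle^2+\theta|(I-\Pi)y|^2.\tag{14}$$

If (14) vanishes, then $y$ lies in the span of the $\bar x_t$ and is orthogonal to every $r_t$, so $y=0$. Thus $A$ is positive definite. If $E_{t-1}y=y$, then $\langle r_s,y\rangle=0$ for $s\ge t$, and $Ay$ is $\mathcal G_t$-measurable. Hence $F$ is a chain. Its minimizer is $\bar x$, because

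$$A\bar x=-a\sum_{t=1}^N(r_t-r_{t-1})+ar_N=b .$$

**Smoothness.** Let $(c_t)$ be supported on $\{1,\dots,N\}$. Conditioning on $\tau$ and using $\Lambda(d)=1$ gives

$$\Big\|\sum_{t=1}^Nc_t(r_t-r_{t-1})\Big\|_{L_2}^2\le\sum_i\Pr(\tau=i)\sum_{t=i+1}^{i+T+1}c_t^2\le\frac{4T}{3N}\sum_tc_t^2 .$$

By duality, the first term of (14) is at most $\frac{4T}{3N}\|y\|^2$. By (6), $\|r_N\|_{L_2}^2\le\frac{2T}{3N}$. Since $a/e_N\le1/2$, the second term is at most $\frac T{3N}\|y\|^2$, and so is the third.

The hypotheses of Lemma 4.1 therefore hold with smoothness constant $L_0=2T/N$, radius $1$, and some $\mu>0$.

**The gap.** If $E_{N-1}y=y$, then $\langle r_N,y\rangle=0$. Hence

$$F(y)-F(\bar x)\ge\tfrac12ae_N\ge\frac{NS^2}{Z^2}\ge\frac{K_k^2T}{196N^3}=\frac{K_k^2L_0}{392N^2}.$$

Apply Lemma 4.1 and use $N\le2k$. Rescaling the argument and the values of $f$ gives the prescribed $L$ and $R$. ∎

## D. Proof of Theorem 5.3

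Let $N=k+1$ and

$$M=\min\Big\{2k,\ \beta\sqrt{L/(108\mu)}\Big\},$$

with $M=2k$ if $\mu=0$. The hypotheses give $M\ge2\beta^2$.

**The space.** Let $\Omega=\{\pm1\}^{N+1}$ carry the uniform measure, and let $\mathcal G_t=\sigma(\epsilon_0,\dots,\epsilon_t)$. Let $X$ have an orthonormal basis $(\mathbf e_s)$ indexed by sign strings of length at most $N$. Define

$$d_t(\epsilon)=\epsilon_t\,\mathbf e_{(\epsilon_0,\dots,\epsilon_{t-1})}\quad(0\le t\le N),\qquad d_{N+1}=0,$$

$$\|v\|^2=\max_{\epsilon}\sum_{t=0}^N\langle d_t(\epsilon)-d_{t+1}(\epsilon),v\rangle^2+\frac{|v|^2}{\beta^2}.$$

Then $|v|^2/\beta^2\le\|v\|^2\le5|v|^2$. Propositions 2.3 and 5.1(a), with $h=\frac52|\cdot|^2$, give $K_j(\ell_2^m(X))\le\sqrt5\,\beta$ for all $j$ and $m$.

**The chain.** The $d_t$ are orthonormal in $\mathcal H$. Write $y=\sum_ta_td_t+w$ with $a_t=\langle d_t,y\rangle$. Put $\gamma=1-1/M$ and $\chi=(1-\gamma)^2/\gamma$, so that $M^{-2}\le\chi\le2M^{-2}$. Define

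$$\langle Ay,y\rangle=P(a)+\frac{|w|^2}{\beta^2},\qquad P(a)=\sum_{t<N}(a_t-a_{t+1})^2+\frac{a_N^2}M+\chi|a|^2 .$$

Let $\bar x=\sum_t\gamma^td_t$. Since $\chi=\gamma+\gamma^{-1}-2$, we have $A\bar x=(1/M+\chi)d_0=:b$. The form $P$ is tridiagonal, so these data define a chain.

**Conditioning.** Jensen's inequality and $\chi\le\beta^{-2}$ give $\langle Ay,y\rangle\le\|y\|^2$. For the reverse bound, first note that

$$\max_ta_t^2\le a_N^2+2|a|\Big(\sum_{t<N}(a_t-a_{t+1})^2\Big)^{1/2}\le M\,P(a).$$

Let $v=\sum_ta_td_t(\epsilon)$. If $\epsilon'$ first differs from $\epsilon$ at position $j$, then

$$\big(\langle d_t(\epsilon'),v\rangle\big)_t=(a_0,\dots,a_{j-1},-a_j,0,\dots,0).$$

If $\epsilon'=\epsilon$, this sequence is $a$. Therefore

$$\|v\|^2\le\sum_{t<N}(a_t-a_{t+1})^2+5\max_ta_t^2+\frac{|a|^2}{\beta^2}\le\frac{7M^2}{\beta^2}P(a),\tag{15}$$

where we used $1\le M\le M^2/\beta^2$. Also, $\|w\|^2\le5|w|^2\le\frac{5M^2}{\beta^2}\cdot\frac{|w|^2}{\beta^2}$. The triangle and Cauchy–Schwarz inequalities give

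$$\|y\|^2\le\frac{12M^2}{\beta^2}\langle Ay,y\rangle .$$

Thus Lemma 4.1 applies with smoothness constant $1$, strong convexity constant $\beta^2/(12M^2)$, and $\theta=\beta^{-2}$. The resulting quadratics have condition number at most $108M^2/\beta^2\le L/\mu$.

**Radius and gap.** We have $\langle A\bar x,\bar x\rangle=1/M+\chi\le2/M$, so (15) gives $\|\bar x\|^2\le14M/\beta^2$. If $E_{N-1}y=y$, then $a_N=0$. Hence

$$\Delta\ge\frac{\gamma^{2N}}{2M}\ge\frac{e^{-4N/M}}{2M}.$$

Take $Y=\ell_2^m(X)$ with $m$ large, apply Lemma 4.1, and rescale to the prescribed $L$ and $R$. With probability at least $1/2$, the error is at least

$$c\,\frac{\beta^2LR^2}{M^2}\,e^{-4N/M}.$$

The theorem follows from $M\le2k$ and $4N/M\le4+Ck\sqrt{\mu/L}/\beta$. ∎
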